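# How Accurately Can the Impact of a Categorical Environmental Factor on the Frontier Be Measured?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The impact of an environmental factor on a production frontier is commonly measured by the mean ratio of conditional to unconditional efficiency scores. We determine how accurately this parameter can be estimated when the factor is categorical. There are $K\ge2$ environments, $n$ firms in each, and $d$ inputs plus outputs. The frontiers are Lipschitz and satisfy free disposability. The densities below them are unknown, Lipschitz, bounded away from zero, and may change with the environment. For $d\ge3$ and fixed $K$, the minimax rate is
$$n^{-(dK+1)/(d(dK-d+2))}.$$
It is polynomially faster than the FDH rate $n^{-1/d}$, slower than $n^{-1/2}$, and every additional environment makes it worse. For $d\ge3$ we also find the rate uniformly in $K$, up to logarithmic factors. Both results rest on a theorem for benchmarks obtained from the $K$ frontiers by a Choquet integral, which ties the risk to the polynomial approximation of a set function. For $d\ge3$ and fixed $K$, we give conservative confidence intervals whose length has the optimal order. They use a known bound on the regularity constants and no bootstrap.

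**Keywords:** conditional efficiency measures, metafrontier, nonparametric frontiers, minimax rates, approximate degree

**JEL Classification:** C13, C14, D24

## 1 Introduction and Basic Notations

Firms with the same kinds of inputs and outputs often work in different regions, under different regulators or under different forms of ownership. Such conditions can make good practice rarer, or they can lower best practice itself. The two effects call for different remedies. An analyst therefore needs a measure of the second effect, and a statement of its precision that remains valid in the presence of the first.

Let $X\in\mathbb R_+^p$ be the inputs, $Y\in\mathbb R_+^q$ the outputs, and $d=p+q$, with $p,q\ge1$. The factor $Z$ takes its values in $[K]=\{1,\dots,K\}$. The plans attainable when $Z=i$ form a set $\Psi^i$, and the unconditional attainable set is $\Psi=\bigcup_i\Psi^i$. The output efficiency scores are
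$$\lambda(x,y|i)=\sup\{\lambda\mid (x,\lambda y)\in\Psi^i\},\qquad \lambda(x,y)=\max_i\lambda(x,y|i).$$
Building on Cazals et al. (2002) and Daraio and Simar (2005), Bădin, Daraio and Simar (2010) measure the impact of environment $z$, under a data generating process (DGP) $P$, by
$$\tau^z(P)=\mathbb E\left[\frac{\lambda(X,Y|z)}{\lambda(X,Y)}\,\Big|\,Z=z\right].\tag{1.1}$$
It equals one under the separability condition $\Psi^z=\Psi$ of Simar and Wilson (2007), however $Z$ affects inefficiency. Bădin et al. mainly treat continuous factors. For a categorical factor, which is the only case studied here, (1.1) is the mean technology gap ratio of the metafrontier literature (O'Donnell et al., 2008; Kerstens et al., 2019).

The usual estimators of (1.1) plug in Free Disposal Hull (FDH) scores. These converge at the rate $n^{-1/d}$ (Park et al., 2000), which is optimal for the frontier itself (Korostelev et al., 1995). Kneip et al. (2015) show that averaging the scores leaves a bias of the same order. Under additional smoothness, their correction gives root-$n$ inference on mean efficiency for $d\le3$, and intervals of length $n^{-1/d}$ in higher dimensions. Daraio et al. (2018) extend this approach to conditional scores. These results do not say how well (1.1) can be estimated.

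For a single boundary, integrals can be estimated much faster than the boundary (Korostelev and Tsybakov, 1993; Gayraud, 1997; Reiß and Selk, 2017; Last and Molchanov, 2022). Reiß and Wahl (2019) show that, with a known intensity, nonlinear integral functionals of one curve retain the rate of linear ones. The parameter (1.1) involves the maximum of $K$ unknown boundaries, and we show that it behaves differently.

The relevant quantity is the *degree* of the rule that combines the $K$ frontiers into a benchmark. With Lipschitz frontiers and densities, $d\ge3$ and fixed $K$, each degree $m\ge2$ has its own minimax rate. The union has degree $K$. Our bounds lose only powers of $K$, so they also describe the transition to the FDH rate as $K$ grows.

Several tools are borrowed.

- Correcting a pilot set by counting the points outside it is the idea behind the single-boundary estimators above.
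- The use of a spacing in place of an unknown density goes back to Robson and Whitlock (1964).
- Products of independent cell estimates are standard for polynomial functionals of a density (Kerkyacharian and Picard, 1996).
- Pairing polynomial approximation with moment-matching priors is due to Lepski et al. (1999).
- Approximation of set functions, and its dual form, are central in complexity theory (Linial and Nisan, 1990; Nisan and Szegedy, 1994; Kahn et al., 1996; Bogdanov et al., 2019).

A related discrete problem with several populations is studied by Raghunathan et al. (2017).

Section 2 describes the model and states the rates. Section 3 constructs the estimator and the confidence intervals. Section 4 illustrates the rates and Section 5 concludes. The proofs are in the Appendix.

## 2 Effect of a Categorical $Z$ on the Frontier

### 2.1 The model

Put $D=d-1$ and use the coordinates
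$$U=\Big(\log X^1,\dots,\log X^p,\log\frac{Y^2}{Y^1},\dots,\log\frac{Y^q}{Y^1}\Big)\in\mathbb R^D,\qquad T=\frac1q\sum_{j=1}^q\log Y^j .$$
Multiplying the outputs by $\lambda$ leaves $U$ unchanged and adds $\log\lambda$ to $T$. Hence $\Psi^i$ is described by $t\le\varphi_i(u)$ for a frontier function $\varphi_i$, and $\lambda(x,y|i)=e^{\varphi_i(u)-t}$. Fix an integer $L\ge4$. Lipschitz constants refer to the maximum norm.

**Assumption 1.** For each $i\in[K]$ we observe $n$ iid draws of $(X,Y)$ given $Z=i$. The $K$ samples are independent.

**Assumption 2.** The variable $U$ lies in $[0,1]^D$, and each $\varphi_i:[0,1]^D\to[1,L]$ is $L$-Lipschitz. Inputs and outputs are freely disposable: $\varphi_i(u)-t$ is nondecreasing in $x$ and nonincreasing in $y$.

**Assumption 3.** Given $Z=i$, the pair $(U,T)$ has density $g_i(u,t)\,\mathbb 1(0\le t\le\varphi_i(u))$, where $g_i$ is $L$-Lipschitz and $1/L\le g_i\le L$.

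Let $\mathcal P$ be the class of these DGPs. The functions $g_i$ are unknown and unrelated, so $Z$ may affect the distribution of inefficiency. The frontiers may cross, touch or coincide.

### 2.2 Benchmarks and their degree

The best environment is one of several possible references. Call a *benchmark* any nondecreasing set function $v$ on the subsets of $[K]$ with $v(\emptyset)=0$ and $v([K])=1$. Let $A(u,t)=\{i\mid t\le\varphi_i(u)\}$ be the set of environments in which $(u,t)$ is attainable. Define
$$\varphi_v(u)=\int_0^\infty v(A(u,t))\,dt,\qquad \tau_v^z(P)=\mathbb E\big[e^{\varphi_z(U)-\varphi_v(U)}\mid Z=z\big].\tag{2.1}$$
Thus $\varphi_v$ is the Choquet integral of $\varphi_1,\dots,\varphi_K$. It is nondecreasing in each $\varphi_i$ and commutes with a common shift, so it is 1-Lipschitz in $(\varphi_1,\dots,\varphi_K)$. Three examples are the following.

- The *union* $v_\cup(A)=\mathbb 1(A\ne\emptyset)$ gives $\varphi_v=\max_i\varphi_i$ and the parameter (1.1).
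- The function $v(A)=1-\binom{K-|A|}{m}/\binom Km$ gives the expected highest frontier among $m$ environments drawn without replacement. This is the order-$m$ idea of Cazals et al. (2002), applied to environments instead of firms.
- For odd $K$, $v(A)=\mathbb 1(|A|>K/2)$ gives the median frontier.

Identify subsets of $[K]$ with vectors in $\{0,1\}^K$. Every set function $h$ extends uniquely to a multilinear polynomial on $\mathbb R^K$, still denoted by $h$. Its *degree* is the degree of this polynomial. The union, $v_\cup(a)=1-\prod_i(1-a_i)$, has degree $K$, and the second example has degree $m$. Let
$$E_k(v)=\min_{\deg h<k}\ \max_{A\subseteq[K]}|v(A)-h(A)|.$$
Then $E_k(v)>0$ exactly when $k\le\deg v$.

### 2.3 How accurately can $\tau_v^z(P)$ be estimated?

The minimax risk, over all possibly randomized estimators, is
$$\mathcal R_n(v)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E|\hat\tau-\tau_v^z(P)|.$$
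Define
$$\rho_k=n^{-\gamma_k},\qquad \gamma_k=\frac1d+\frac{d-1}{d\,(d(k-1)+2)}=\frac{dk+1}{d(dk-d+2)},$$
$$\Delta_n(v)=\max_{2\le k\le K}E_k(v)\rho_k,\qquad \xi_n=n^{-2/d}+n^{-1/2}.$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $c,C>0$, depending only on $(p,q,L)$, such that for all $n\ge1$, $K\ge2$, $z\in[K]$ and all benchmarks $v$,*
$$cK^{-3}\Delta_n(v)-C\xi_n\ \le\ \mathcal R_n(v)\ \le\ CK^5\big(\Delta_n(v)+\xi_n\big).$$

The exponents $\gamma_k$ decrease strictly to $1/d$. We have $\gamma_2<\min(2/d,1/2)$ when $d\ge3$, and $\gamma_k>1/2$ when $d=2$. This gives the following consequence.

**Corollary 1.** *Under Assumptions 1–3, fix $K$ and a benchmark $v$ of degree $m\ge2$. If $d\ge3$, then $\mathcal R_n(v)\asymp\rho_m$. In particular, the minimax rate for (1.1) is $\rho_K$. If $d=2$, then $\mathcal R_n(v)=O(n^{-1/2})$.*

So (1.1) can be estimated at the root-$n$ rate, uniformly over $\mathcal P$, if and only if there is one input and one output. The lower bound uses uniform densities only. The obstacle is therefore the relative position of the frontiers, and it remains when the distribution below each frontier is known to be uniform.

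The exponent has a simple interpretation. A frontier can be located only within a layer of thickness $b=n^{-1/d}$, which holds about $N=nb$ firms of each environment. To see at the finer scale $\varepsilon b$ whether $k$ attainable sets overlap, one needs $k$ nearly identical firms, one from each. The layer holds about $N\varepsilon^{d(k-1)}$ such coincidences. Equating their relative sampling error with $\varepsilon$ gives $\varepsilon b=\rho_k$.

With many environments, $K$-fold coincidences are too rare, and it pays to approximate the union by polynomials of lower degree. Put
$$\beta_k=\binom{2K}{K+k}\Big/\binom{2K}{K},\qquad \Delta_n^*=\max_{2\le k\le K}\sqrt{\beta_k}\,\rho_k .$$

**Theorem 2.** *Under Assumptions 1–3 with $d\ge3$, there is $C=C(p,q,L)$ such that for all $n\ge C$ and all $K\ge2$,*
$$(\log n)^{-C}\Delta_n^*\le\mathcal R_n(v_\cup)\le(\log n)^{C}\Delta_n^*.\tag{2.2}$$
*Write $\mathcal R_n(v_\cup)=n^{-1/d}e^{-\Gamma_n}$ and $\bar K_n=(\log n)^2/(\log\log n)^3$. As $n\to\infty$:*

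*(a) if $K=o(\sqrt{\log n})$, then $\Gamma_n\sim(\gamma_K-1/d)\log n$;*

*(b) if $K/\sqrt{\log n}\to\infty$ and $K=o(\bar K_n)$, then $\Gamma_n\sim\frac32\big(\frac{d-1}{d^2}\log n\big)^{2/3}K^{-1/3}$;*

*(c) if $\liminf K/\bar K_n>0$, then $\Gamma_n=O(\log\log n)$.*

Hence the gain over the FDH rate is a power of $n$ only when $K$ stays bounded. With about $(\log n)^2$ environments, at most a logarithmic gain is left.

## 3 Nonparametric Estimator

Put $w(A)=\mathbb 1(z\in A)-v(A)$. Then $|w|\le1$, $w(\emptyset)=w([K])=0$, and the logarithm of the ratio is
$$r(u)=\varphi_z(u)-\varphi_v(u)=\int_0^Lw(A(u,t))\,dt .$$
Let $b=1/\lceil n^{1/d}\rceil$ and divide $[0,1]^D$ into $N=b^{-D}$ cubes $Q$ of side $b$. We call $Q\times[0,L]$ a *column*. For a set function $h$, put
$$I_Q(h)=b^{-D}\int_Q\int_0^Lh(A(u,t))\,dt\,du .$$
The mean of $r$ over $Q$ is $r_Q=I_Q(w)$.

### 3.1 Column estimators

Take four disjoint parts of size $\lfloor n/4\rfloor$ from each sample. In parts 1 and 2, keep only a Poisson number of observations, with mean $\nu=n/8$. These $2K$ numbers are independent. If one of them exceeds $\lfloor n/4\rfloor$, return the estimate 1 and the interval $\{1\}$. Otherwise, carry out the following steps in each column, for each environment $i$.

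**[1]** From part 1, compute the level
$$s_i=\max\Big\{1,\ \max_{U_j\in Q}T_j-Lb\Big\},$$
with $s_i=1$ if the column is empty. Then $s_i\le\min_Q\varphi_i$. Compute $\tilde s_i$ in the same way from part 3.

**[2]** Let $J_i$ be the vertical distance from $s_i$ to the highest observation of part 2 below $s_i$ in the column. Set $J_i=1$ if this distance exceeds 1 or there is no such observation. Put $\ell_i=b^DJ_i$. This estimates the volume per observation near the frontier.

**[3]** Given $\varepsilon$ with $1/\varepsilon$ an integer, divide the column into cubic cells $S$ of side $\delta=\varepsilon b$. Let $a^0_{iS}$ be the fraction of $S$ below the level $s_i$. Let $n_{iS}$ count the observations of part 2 that lie in $S$ and above $s_i$. Estimate the attainable fraction of $S$ by
$$\hat a_{iS}=a^0_{iS}+\delta^{-d}\ell_i\,n_{iS}.$$

With $\hat a_S=(\hat a_{1S},\dots,\hat a_{KS})$, the corrected and the plug-in estimators of $I_Q(h)$ are
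$$\hat I_Q(h,\varepsilon)=b\,\varepsilon^d\sum_Sh(\hat a_S),\qquad \hat I_Q^{\,0}(h)=\int_0^Lh(\{i\mid t\le s_i\})\,dt .\tag{3.1}$$
The $\hat a_{iS}$ may be far larger than one. They are not truncated, because truncation would bring the bias back.

### 3.2 Estimation of the impact

Let $\tilde r_Q=\int_0^Lw(\{i\mid t\le\tilde s_i\})\,dt$. Let $\hat\pi_Q$ be the proportion of part 4 of sample $z$ with $U\in Q$, and put $W_Q=\hat\pi_Qe^{\tilde r_Q}$. Given estimators $\hat r_Q$ of $r_Q$, define
$$\hat\tau=\sum_QW_Q\,(1+\hat r_Q-\tilde r_Q).\tag{3.2}$$

For Theorem 1 we give each degree its own resolution. Let $w_k$ be a best uniform approximation of $w$ of degree at most $k$, so that $w_K=w$. Put $h_1=w_1$ and $h_k=w_k-w_{k-1}$ for $k\ge2$. Let
$$\varepsilon_k^*=N^{-1/(d(k-1)+2)},\qquad \hat r_Q=\hat I_Q(h_1,1)+\sum_{k=2}^K\hat I_{Q,k}.\tag{3.3}$$
If $K^3\varepsilon_k^*\le1$, we take $\hat I_{Q,k}=\hat I_Q(h_k,\varepsilon_k)$ with $1/\varepsilon_k=\lfloor1/(K^3\varepsilon_k^*)\rfloor$. Otherwise we take $\hat I_{Q,k}=\hat I^{\,0}_Q(h_k)$.

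### 3.3 Confidence intervals for the impact

For fixed $K$, one resolution suffices. With $m=\deg v$, take $1/\varepsilon=\lceil1/\varepsilon_m^*\rceil$, $\delta=\varepsilon b$, and $\hat r_Q=\hat I_Q(w,\varepsilon)$ in (3.2). Let $\Phi$ be the standard normal distribution function, and consider the interval
$$\hat\tau\ \pm\ \Big[\Phi^{-1}(1-\alpha/2)\,\hat\sigma+3K(L+1)\,\delta\sum_QW_Q\Big],\qquad \hat\sigma^2=\sum_QW_Q^2(\hat r_Q-\tilde r_Q)^2.\tag{3.4}$$
The second term in the bracket allows for the discretization bias.

**Theorem 3.** *Under Assumptions 1–3, let $d\ge3$, and fix $K$, a benchmark of degree $m\ge2$ and $\alpha\in(0,1/4]$. The interval (3.4) covers $\tau_v^z(P)$ with probability at least $1-\alpha-o(1)$, and has expected length $O(\rho_m)$, both uniformly over $\mathcal P$. Every interval with this coverage property has maximal expected length at least $c\rho_m$ for large $n$, where $c>0$ depends only on $(p,q,L,K,v)$.*

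No preliminary test of separability is needed, since the coverage holds whether or not the frontiers coincide.

## 4 Numerical Illustration of the Rates

Table 1 evaluates the exponent in Corollary 1 for the parameter (1.1).

| $d$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ | FDH |
|---|---|---|---|---|---|
| 3 | 0.467 | 0.417 | 0.381 | 0.356 | 0.333 |
| 4 | 0.375 | 0.325 | 0.292 | 0.270 | 0.250 |
| 7 | 0.238 | 0.196 | 0.171 | 0.156 | 0.143 |

Table 1: *The minimax exponent $\gamma_K$ and the FDH exponent $1/d$.*

The banking data of Bădin et al. (2010) have three inputs and four outputs, which corresponds to the last row. For a binary factor, such as metropolitan location, the exponent is 0.238 instead of 0.143. For a factor with ten regions it is only 0.156. If the ten regions are instead compared with the expected better frontier of two randomly drawn regions, the benchmark has degree two and the exponent returns to 0.238. These figures are asymptotic and say nothing about constants at a given sample size.

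## 5 Conclusions

For a categorical factor, with Lipschitz frontiers and Lipschitz densities bounded away from zero, the precision with which a frontier effect can be measured depends on the benchmark. For $d\ge3$ and fixed $K$, a degree $m\ge2$ determines both the minimax rate and the order of the shortest valid intervals. The union of the attainable sets has the largest possible degree. For $d\ge3$, its risk is now known for every number of environments, up to logarithmic factors.

We have not determined the rates for convex or smoother frontiers, and for benchmarks of degree one Theorem 1 gives only an upper bound. The procedure uses the constant $L$ and sample splitting. Its finite-sample behavior remains to be studied.

## A Appendix

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(p,q,L)$. We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable, $\tau=\tau_v^z(P)$ and $E_k=E_k(v)$.

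### A.1 Properties of the column estimators

Extend parts 1 and 2 to infinite iid sequences. The procedure then coincides with one based on untruncated Poisson samples, except on an event of probability at most $CKe^{-cn}$, where its error is bounded. We may therefore treat parts 1 and 2 as Poisson processes. The estimators (3.1) are then independent across columns. Note that $2^{-d}\le nb^d\le1$.

Fix a column. Let $a_{iS}$ be the fraction of $S$ below $\varphi_i$, and put
$$\eta_{iS}=a_{iS}-a^0_{iS},\qquad G_i=\max_Q\varphi_i-s_i,\qquad\tilde G_i=\max_Q\varphi_i-\tilde s_i .$$
Then
$$0\le\eta_{iS}\le1,\qquad b\,\varepsilon^d\sum_S\eta_{iS}\le G_i.\tag{A.1}$$

**Lemma 1.** *For $1\le j\le4$, we have $\|G_i\|_j+\|\tilde G_i\|_j\le Cb$ and $\mathbb E[\ell_i^{\,j}\mid s_i]\le Cb^{dj}$. Moreover,*
$$\big|\mathbb E[\hat a_{iS}\mid s_i]-a_{iS}\big|\le C(b+G_i)\,\eta_{iS}.\tag{A.2}$$

*Proof.* If $G_i>(2L+x)b$ with $x>0$, then $1\le s_i<\min_Q\varphi_i-(L+x)b$. The box $Q\times[\min_Q\varphi_i-xb,\min_Q\varphi_i]$ then lies in the support and contains no point of part 1. Its probability mass is at least $xb^d/L$. Hence $\mathrm{Prob}(G_i>(2L+x)b)\le e^{-cx}$. The same argument applies to $\tilde G_i$.

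Now condition on $s_i$. Put $\Lambda=\nu b^D\asymp1/b$ and $\bar g=g_i(u_Q,s_i)$, where $u_Q$ is the center of $Q$. For $0\le x<1$,
$$\mathrm{Prob}(J_i>x)=\exp\Big(-\nu\int_{Q\times[s_i-x,s_i]}g_i\Big)\le e^{-\Lambda x/L}.$$
This gives the moments of $\ell_i$. Since $g_i$ is Lipschitz, the same probability differs from $e^{-\Lambda\bar gx}$ by at most $C\Lambda x(b+x)e^{-\Lambda x/L}$. Integration over $x$ gives
$$\nu\bar g\,\mathbb E[\ell_i\mid s_i]=1+O(b).$$
The counts $n_{iS}$ concern the region above $s_i$, so they are conditionally independent of $\ell_i$. They are independent Poisson variables with means $\nu\delta^d\eta_{iS}\,(\bar g+O(b+G_i))$. This proves (A.2). ∎

**Lemma 2.** *Suppose $Kb\le1$. Let $h$ have degree at most $k\ge1$, with $|h(A)|\le1$ for all $A$. Then $\|\hat I_Q^{\,0}(h)-I_Q(h)\|_2\le CKb$, and $\hat I=\hat I_Q(h,\varepsilon)$ satisfies*
$$|\mathbb E\hat I-I_Q(h)|\le2K(L+1)\delta\,\mathbb 1(k\ge2)+CKb^2,\tag{A.3}$$
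$$\|\hat I-\mathbb E\hat I\|_j\le(CK)^k\,b\,\varepsilon^{-d(k-1)(1-1/j)},\qquad j=2,4.\tag{A.4}$$

*Proof.* The first claim follows from $|\hat I_Q^{\,0}(h)-I_Q(h)|\le2\sum_iG_i$.

On $[0,1]^K$ we have $|h|\le1$, and the mixed derivative of $h$ in the variables $B\subseteq[K]$ is bounded by $2^{|B|}$. Taylor's formula gives
$$|h(a+x)-h(a)|\le\sum_{1\le|B|\le k}\ \prod_{i\in B}2|x_i|,\qquad a\in[0,1]^K,\ x\in\mathbb R^K.\tag{A.5}$$

*Bias.* Let $I'=b\varepsilon^d\sum_Sh(a_S)$. If $k=1$, then $I'=I_Q(h)$. In general, a cell whose interior meets no frontier contributes equally to $I'$ and $I_Q(h)$. Above each of the $\varepsilon^{-D}$ cell bases, each frontier meets the interior of at most $L+1$ cells. Each such cell contributes an error of at most $2b\varepsilon^d$. Thus $|I'-I_Q(h)|\le2K(L+1)\delta$.

The environments are independent and $h$ is multilinear, so $\mathbb Eh(\hat a_S)=h(\mathbb E\hat a_S)$. Put $\zeta_{iS}=|\mathbb E\hat a_{iS}-a_{iS}|$. By (A.1) and Lemma 1,
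$$\zeta_{iS}\le Cb,\qquad b\varepsilon^d\sum_S\zeta_{iS}\le C\,\mathbb E[(b+G_i)G_i]\le Cb^2.$$
Since $Kb\le1$, (A.5) gives
$$|h(\mathbb E\hat a_S)-h(a_S)|\le\prod_i(1+2\zeta_{iS})-1\le C\sum_i\zeta_{iS}.$$
Summing over $S$ proves (A.3).

*Moments.* We have $|h(a_S^0)-h(a_S)|\le2\sum_i\eta_{iS}$. Together with (A.1), and (A.5) applied at $a_S^0$, this yields
$$|\hat I-I'|\le2\sum_iG_i+b\sum_{1\le|B|\le k}2^{|B|}\varepsilon^{-d(|B|-1)}M_B,$$
where
$$M_B=\prod_{i\in B}\frac{\ell_i}{b^d}\ \sum_S\prod_{i\in B}n_{iS}.$$
Let $n_i=\sum_Sn_{iS}$. Since $\sum_S\prod_{i\in B}n_{iS}\le\prod_{i\in B}n_i$, independence across environments gives
$$\mathbb EM_B^j\le\sum_S\prod_{i\in B}\omega_{iS},\qquad\omega_{iS}=\mathbb E\big[(\ell_i/b^d)^j\,n_{iS}\,n_i^{j-1}\big].$$
For Poisson counts,
$$\mathbb E[n_{iS}n_i^{j-1}\mid s_i]=\mathbb E[n_{iS}\mid s_i]\ \mathbb E[(1+n_i)^{j-1}\mid s_i]\le C\varepsilon^d\eta_{iS}(1+G_i/b)^{j-1}.$$
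By (A.1) and Lemma 1, $\omega_{iS}\le C\varepsilon^d$ and $\sum_S\omega_{iS}\le C$. Hence $\mathbb EM_B^j\le C^{|B|}\varepsilon^{d(|B|-1)}$. There are at most $K^k$ nonempty sets $B$ with $|B|\le k$. Minkowski's inequality now bounds $\|\hat I-I'\|_j$ by the right side of (A.4), and centering costs at most a factor 2. ∎

### A.2 Upper bound in Theorem 1

**Lemma 3.** *For $j=1,2,4$ we have $\mathbb E\hat\pi_Q^j\le CN^{-j}$. For any choice of the $\hat r_Q$ in (3.2),*
$$\mathbb E\Big|\hat\tau-\tau-\sum_QW_Q(\hat r_Q-r_Q)\Big|\le CK\xi_n .$$

*Proof.* The density $f(u)=\int_0^{\varphi_z(u)}g_z(u,t)\,dt$ of $U$ given $Z=z$ is bounded and Lipschitz. So $\pi_Q=\int_Qf\le C/N$. The first claim follows from the binomial moments and $N\le Cn$.

The expression inside the absolute value is $\sum_Q\hat\pi_QF_Q-\tau$, where $F_Q=e^{\tilde r_Q}(1+r_Q-\tilde r_Q)$. Given part 3, the sum is an average of $\lfloor n/4\rfloor$ bounded iid variables. Its expected distance from $\sum_Q\pi_QF_Q$ is $O(n^{-1/2})$.

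On $Q$ we have $|r-\tilde r_Q|\le2\max_i\tilde G_i$, so
$$\int_Qe^rf=e^{\tilde r_Q}\int_Q(1+r-\tilde r_Q)f+O\big(\pi_Q\max_i\tilde G_i^2\big).$$
Since $r$ and $f$ are Lipschitz,
$$\int_Q(r-r_Q)f=\int_Q(r-r_Q)(f-f(u_Q))=O(b^{D+2}).$$
Sum over $Q$ and use $\mathbb E\max_i\tilde G_i^2\le CKb^2$. ∎

If $Kb>1$ or $n<4$, the constant estimator proves the upper bound. Otherwise use (3.3). The functions $w$ and $-v$ differ by a linear function. Hence, on sets, $|h_1|\le2$ and $|h_k|\le2E_k$ for $k\ge2$. We also have
$$c\rho_k\le b\varepsilon_k^*=b^{d\gamma_k}\le\rho_k,\qquad(\varepsilon_k^*)^{-d(k-1)/2}=\sqrt N\,\varepsilon_k^* .\tag{A.6}$$

Let $k\ge2$ and $K^3\varepsilon_k^*\le1$, so that $K^3\varepsilon_k^*\le\varepsilon_k\le2K^3\varepsilon_k^*$. By (A.3), the bias of $\hat I_{Q,k}$ is at most $CK^4E_k\rho_k+CKb^2$. By (A.4), (A.6) and $d(k-1)\ge k$, its standard deviation is at most
$$2E_k(CK)^kK^{-3k/2}\rho_k\sqrt N=2(C/\sqrt K)^kE_k\rho_k\sqrt N .$$
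The factor $(C/\sqrt K)^k$ is bounded uniformly over all $K$ and $k\le K$.

If $K^3\varepsilon_k^*>1$, the $L^2$ error of $\hat I_{Q,k}$ is at most $CKbE_k\le CK^4E_k\rho_k$. The term $k=1$ has bias $O(Kb^2)$ and standard deviation $O(Kb)$. Summing over $k$,
$$|\mathbb E\hat r_Q-r_Q|\le CK^5\Delta_n(v)+CK^2b^2,\qquad\|\hat r_Q-\mathbb E\hat r_Q\|_2\le CK^5\Delta_n(v)\sqrt N+CKb .$$
The $\hat r_Q$ are independent of each other and of the weights. Moreover $\sum_QW_Q\le e^L$ and $\mathbb E\sum_QW_Q^2\le C/N$. Therefore
$$\mathbb E\Big|\sum_QW_Q(\hat r_Q-r_Q)\Big|\le CK^5\Delta_n(v)+CK^2b^2+CKbN^{-1/2}.$$
Since $bN^{-1/2}\le n^{-1/2}$, Lemma 3 completes the proof. ∎

### A.3 Lower bound in Theorem 1

We may assume that $K\le n$ and that $n$ exceeds a constant, since otherwise $K^{-3}\Delta_n(v)\le C\xi_n$. Fix $k\ge2$ with $E_k>0$. We construct two priors on $\mathcal P$. Small bumps carry the difference between them, and larger random bumps, common to all environments, hide the height of the small ones.

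**Step 1: the priors.** By linear programming duality, there is a signed measure on the subsets of $[K]$ with $\ell^1$ norm one that annihilates the polynomials of degree less than $k$ and integrates $v$ to $E_k$. It annihilates constants, so it equals $(\mu_1-\mu_0)/2$ for probability measures $\mu_0,\mu_1$. Thus
$$\mu_1(h)=\mu_0(h)\ \text{ if }\deg h<k,\qquad\mu_1(v)-\mu_0(v)=2E_k.\tag{A.7}$$

In this section only, let $b=1/\lceil(Kn)^{1/d}\rceil$ and $N=b^{-D}$, so that $Knb^d\le1$. Let $\varepsilon$ be the largest number such that $1/(2\varepsilon)$ is an integer and
$$\varepsilon\le\frac{1}{100K}\,N^{-1/(d(k-1)+2)}.\tag{A.8}$$
Put $\delta=\varepsilon b$. Since $\gamma_k\le1$, we have $\delta\ge cK^{-1}(Kn)^{-\gamma_k}\ge cK^{-2}\rho_k$.

Fix a smooth $\psi:\mathbb R^D\to[0,1]$, supported inside $(0,1)^D$ and equal to one on $[1/4,3/4]^D$. Fix $\kappa\in(0,1/2]$ with $\kappa\sum_l|\partial_l\psi|\le1/d$ everywhere. For each cube $Q$ of side $b$, let $\psi_Q$ be $\psi$ rescaled to $Q$.

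Divide the central cube of $Q$, which has side $b/2$, into *slots* of side $\delta$. Form as many disjoint *blocks* of $K+1$ slots as possible within each $Q$. By (A.8), the total number of blocks lies between $c\delta^{-D}/K$ and $\delta^{-D}/K$. Let $\psi_{j0},\dots,\psi_{jK}$ be $\psi$ rescaled to the slots of block $j$.

With $\varphi_0(u)=2+p^{-1}\sum_{l\le p}u_l$, define
$$\varphi_i=\varphi_0+\kappa b\sum_Q\theta_Q\psi_Q+\kappa\delta\sum_j\big[\mathbb 1(i\in A_j)\psi_{j0}+\mathbb 1(i\notin A_j)\psi_{ji}\big].\tag{A.9}$$
Under prior $\iota\in\{0,1\}$, the sets $A_j$ have law $\mu_\iota$, the $\theta_Q$ have density $2(1-\theta)$ on $[0,1]$, and all are independent. Given $Z=i$, the pair $(U,T)$ is uniform on $\{0\le t\le\varphi_i(u)\}$. Each environment has exactly one small bump per block, so the volumes of the supports in each column do not depend on the $A_j$.

At any point, at most one bump has a nonzero gradient. Hence $\sum_l|\partial_l(\varphi_i-\varphi_0)|\le1/d$. The derivatives of $\varphi_i(u)-t$ are then at least $1/p-1/d>0$ in the log inputs, and at most $1/d-1/q<0$ in the log outputs. Also $2\le\varphi_i\le4$. So all these DGPs belong to $\mathcal P$.

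**Step 2: the parameters are separated.** Since $w(\emptyset)=w([K])=0$,
$$r=\kappa\delta\sum_j\Big[w(A_j)\psi_{j0}+\sum_{i=1}^Kw(\{i\})\,\mathbb 1(i\notin A_j)\,\psi_{ji}\Big].$$
The density of $U$ is $f_0+O(b)$, where $f_0=\varphi_0/\int\varphi_0$. As $|r|\le\delta$, we get $\tau=1+\int rf_0+O(b^2)$.

Let $\tau_\iota$ be the mean of $1+\int rf_0$ under prior $\iota$. Apart from $-v(A_j)$, every term in $r$ has degree at most one in $A_j$. By (A.7),
$$\tau_0-\tau_1=2E_k\kappa\delta\sum_j\int\psi_{j0}f_0\ \ge\ cE_k\delta/K\ \ge\ cK^{-3}E_k\rho_k.\tag{A.10}$$
The blocks make independent contributions of size $O(K\delta^d)$ to $\int rf_0$. Its variance is therefore $O(K\delta^{d+1})=O(1/n)$. Hence, under prior $\iota$,
$$\mathbb E_\iota|\tau-\tau_\iota|\le C\xi_n.\tag{A.11}$$

**Step 3: one column of a Poisson experiment.** Suppose first that each environment is observed as a Poisson process of constant intensity $n$ on its support. Points below $\varphi_0$ carry no information. Call $H=T-\varphi_0(U)$ the *height* of a point, and consider the layer $\{U\in Q,\ 0<H\le2\kappa b\}$.

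Let $\mathbb Q$ be the law of $K$ independent Poisson processes of intensity $n$ on the whole layer. Their total mean is $2\kappa Knb^d\le1$. Under prior $\iota$, the observations in the layer have $\mathbb Q$-density
$$\mathcal L_\iota=\int_0^1e^{V(\theta)}\,\Pi_\iota(\theta)\,2(1-\theta)\,d\theta .$$
Here $V(\theta)\in[0,1]$ is $n$ times the sum over $i$ of the volume of the layer above $\varphi_i$. It does not depend on the $A_j$. The factor $\Pi_\iota(\theta)$ is the probability, over the $A_j$, that every observed point lies below the frontier of its environment when $\theta_Q=\theta$.

Let $\theta^*$ be the maximum of $H/(\kappa b\psi_Q(U))$ over the points of the layer. It is zero if there are none, and may be infinite. We use three facts.

(i) If $\theta\ge\theta^*$, then $\Pi_0(\theta)=\Pi_1(\theta)=1$, because the small bumps are nonnegative.

(ii) If $\theta<\theta^*-\varepsilon$, then $\Pi_0(\theta)=\Pi_1(\theta)=0$. Indeed, the small bumps have height at most $\kappa b\varepsilon$ and occur only where $\psi_Q=1$. So the point attaining $\theta^*$ lies above its frontier.

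(iii) Let $\mathcal C$ be the event that some block contains $k$ points, from $k$ different environments, whose heights differ by at most $\kappa\delta$. Outside $\mathcal C$, we have $\Pi_0(\theta)=\Pi_1(\theta)$ for every $\theta$.

To see (iii), note that $\Pi_\iota(\theta)$ is a product over blocks, times an indicator that does not depend on $\iota$. In block $j$, the constraint from environment $i$ depends on $A_j$ only through $\mathbb 1(i\in A_j)$. It does not depend on $A_j$ at all unless that environment has a point in the block with height in $(\kappa b\theta,\kappa b\theta+\kappa\delta]$. Outside $\mathcal C$, fewer than $k$ environments have such a point. The indicator of all constraints in the block then has degree less than $k$, and (A.7) applies.

These facts give
$$\mathcal L_0\ge(1-\theta^*)_+^2,\qquad|\mathcal L_1-\mathcal L_0|\le2e\,\varepsilon\,(1-\theta^*+\varepsilon)_+\,\mathbb 1_{\mathcal C}.$$
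If $1-\theta^*\ge\varepsilon$, then $(\mathcal L_1-\mathcal L_0)^2/\mathcal L_0\le16e^2\varepsilon^2\mathbb 1_{\mathcal C}$. Otherwise $|\mathcal L_1-\mathcal L_0|\le4e\varepsilon^2\mathbb 1_{\mathcal C}$. In both cases,
$$\big(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0}\big)^2\le16e^2\varepsilon^2\,\mathbb 1_{\mathcal C}.$$

We bound $\mathbb Q(\mathcal C)$ by the expected number of ordered $k$-tuples that realize $\mathcal C$. The first point contributes a factor at most one. Each further point lies in the same block, and within $\kappa\delta$ of the first in height. It contributes at most $Kn(K+1)\delta^D\,2\kappa\delta\le(K+1)\varepsilon^d$. Therefore
$$\int\big(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0}\big)^2d\mathbb Q\le16e^2(K+1)^{k-1}\varepsilon^{d(k-1)+2}.$$

**Step 4: conclusion.** The $N$ columns are independent under both mixtures, and the squared Hellinger distance is subadditive. By (A.8) and $K+1\le K^d$, its total is at most $16e^2/100^2$. The total variation distance between the two Poisson mixtures is thus less than $1/8$.

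Each process has a mean of at least $2n$ points. Selecting $n$ points at random from each produces the samples of Assumption 1, except on an event of probability at most $Ke^{-cn}$. So the two mixtures of these samples are at total variation distance at most $1/4$. For every estimator,
$$\mathbb E_0|\hat\tau-\tau_0|+\mathbb E_1|\hat\tau-\tau_1|\ge\tfrac34(\tau_0-\tau_1).$$
With (A.10) and (A.11), this gives $\mathcal R_n(v)\ge cK^{-3}E_k\rho_k-C\xi_n$. It remains to maximize over $k$. ∎

### A.4 Proof of Theorem 2

The order of $\log(1/E_k(v_\cup))$ is known from the literature on approximate inclusion–exclusion (see Kahn et al., 1996, and Bogdanov et al., 2019). We need the following explicit version.

**Lemma 4.** *For $1\le k\le K$, we have $\beta_k/(K+1)\le E_k(v_\cup)^2\le\beta_k$.*

*Proof.* Averaging a polynomial over permutations of $[K]$ does not increase its error, and turns it into a polynomial in $|A|$ of no larger degree (Minsky and Papert, 1969). So $E_k(v_\cup)$ is the uniform distance on $\{0,\dots,K\}$ from the indicator of $0$ to the polynomials of degree less than $k$.

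The orthonormal polynomials $\phi_0,\dots,\phi_K$ for counting measure on this set are the normalized discrete Chebyshev polynomials (Szegő, 1975, Section 2.8). They satisfy
$$\phi_l(0)^2=\frac{(2l+1)\,K!^2}{(K-l)!\,(K+l+1)!}=\beta_l-\beta_{l+1},$$
with $\beta_{K+1}=0$. The corresponding squared Euclidean distance is therefore $\sum_{l\ge k}\phi_l(0)^2=\beta_k$. Comparing the two norms on $\mathbb R^{K+1}$ proves the lemma. ∎

From $\beta_k=\prod_{l=1}^k\big(1-k/(K+l)\big)$ we obtain $\beta_2\ge1/6$ and
$$\frac{k^2}{K+k}\le\log\frac1{\beta_k}\le\frac{k^2}{K-k}.\tag{A.12}$$
Let $K_0=\lceil\log n\rceil^2$. For $K\le K_0$, (2.2) follows from Theorem 1 and Lemma 4. Indeed, $\Delta_n^*\ge\rho_2/\sqrt6$, which exceeds $\xi_n$ by a power of $n$ when $d\ge3$.

For $K\ge K_0$, the choice $k=\lceil\log n\rceil$ and (A.12) show that $\Delta_n^*\asymp n^{-1/d}$. The risk $\mathcal R_n(v_\cup)$ is nondecreasing in $K$, because environments with $\varphi_i\equiv1$ and $g_i\equiv1$ can be added without changing $\tau$ or providing information. The lower bound thus follows from the case $K=K_0$.

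For the upper bound, use the estimator $\sum_QW_Q$. If $i^*$ maximizes $\max_Q\varphi_i$, then $|r-\tilde r_Q|\le\tilde G_z+\tilde G_{i^*}$ on $Q$. The index $i^*$ is not random, so Lemma 1 gives a risk $O(b+n^{-1/2})$, uniformly in $K$. This proves (2.2).

With $a=(d-1)d^{-2}\log n$, (2.2) reads
$$\Gamma_n=\min_{2\le k\le K}\Big[\frac{a}{k-1+2/d}+\frac12\log\frac1{\beta_k}\Big]+O(\log\log n).$$
In case (a), the second term in the bracket is at most $K\log2=o(a/K)$, and the first is smallest at $k=K$.

In case (b), put $k^*=(aK)^{1/3}$, which tends to infinity and is $o(K)$. By (A.12), the bracket at $\lceil k^*\rceil$ is $(\frac32+o(1))a^{2/3}K^{-1/3}$. For $k\le3k^*$ the bracket is at least $(1-o(1))(a/k+k^2/(2K))$, and the last factor is minimized at $k^*$. For $k>3k^*$ the second term alone is at least $(\frac92-o(1))a^{2/3}K^{-1/3}$. Finally, $K=o(\bar K_n)$ makes the $O(\log\log n)$ term negligible.

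In case (c), take $k=\lceil\log n/\log\log n\rceil$ and use (A.12). ∎

### A.5 Proof of Theorem 3

Constants may now depend on $K$, $v$ and $\alpha$, and all remainders are uniform over $\mathcal P$. By (A.6), $\delta\asymp\rho_m$ and $\varepsilon^{-d(m-1)}\asymp N\varepsilon^2$. Also $\varepsilon\to0$ and $\xi_n=o(\delta)$.

Put $\chi_Q=W_Q(\hat r_Q-\mathbb E\hat r_Q)$. By (A.3) and Lemma 3,
$$\Big|\hat\tau-\tau-\sum_Q\chi_Q\Big|\le2K(L+1)\,\delta\sum_QW_Q+o_P(\delta).\tag{A.13}$$
Given parts 3 and 4, the $\chi_Q$ are independent and centered. Let $\sigma^2$ be the conditional variance of their sum. By (A.4) and Lemma 3,
$$\sum_Q\mathbb E\chi_Q^2\le C\delta^2,\qquad\sum_Q\mathbb E\chi_Q^4\le CN^{-3}b^4\varepsilon^{-3d(m-1)}\le C\delta^4\varepsilon^2.$$
Hence $\sum_Q\chi_Q^2=\sigma^2+o_P(\delta^2)$. Moreover,
$$\mathbb E\sum_QW_Q^2(\mathbb E\hat r_Q-\tilde r_Q)^2\le Cb^2/N=o(\delta^2).$$
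The triangle inequality gives $\hat\sigma=\sigma+o_P(\delta)$ and $\mathbb E\hat\sigma\le C\delta$. The second relation proves the claim on the length.

By the Cauchy–Schwarz inequality, $\sum_Q\mathbb E|\chi_Q|^3\le C\delta^3\varepsilon$. Fix $\eta>0$. Conditionally on parts 3 and 4, take a smooth function with values in $[0,1]$ that vanishes for $|x|\le\Phi^{-1}(1-\alpha/2)\sigma/\delta$, equals one at distance $\eta$ or more from that set, and has third derivative $O(\eta^{-3})$. Lindeberg's replacement argument, applied to this function of $\sum_Q\chi_Q/\delta$, yields
$$\mathrm{Prob}\Big(\Big|\sum_Q\chi_Q\Big|>\Phi^{-1}(1-\alpha/2)\,\sigma+\eta\delta\Big)\le\alpha+C\eta^{-3}\varepsilon .$$
The allowance in (3.4) exceeds the first term on the right of (A.13) by at least $e^{-L}\delta$. Taking $\eta=e^{-L}/2$ proves the coverage.

For optimality, use the priors of Section A.3 with $k=m$. By (A.10) and (A.11), under prior $\iota$ the parameter lies within $(\tau_0-\tau_1)/4$ of $\tau_\iota$ with probability tending to one. A valid interval therefore meets this neighborhood with probability at least $1-\alpha-o(1)$ under mixture $\iota$. The mixtures are at total variation distance at most $1/4$. So under mixture 0 the interval meets both neighborhoods with probability at least $3/4-2\alpha-o(1)\ge1/4-o(1)$. Its length is then at least $(\tau_0-\tau_1)/2\ge c\rho_m$. ∎
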